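# An inverse-degree error bound for the spiked equivalent of the α-regularized modularity matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article sharpens the spiked random matrix approximation that underlies α-regularized spectral clustering. We consider degree-corrected block models with finitely many classes, i.i.d. weights in a compact subset of $(0,1)$, degrees of order $np\in[n^\tau,n]$ for a fixed $\tau>0$, and class contrasts of order $(np)^{-1/2}$. The regularized modularity matrix and its spiked equivalent can be $(np)^{-1/2}$ apart in operator norm. We prove that their eigenvalues nonetheless agree, one by one, to within $n^\varepsilon/(np)$, at every fixed distance from an explicit exceptional set. A corresponding bound holds for the eigenvectors. The exceptional set contains no point where the limiting density is positive. For the normalized Laplacian it is empty if $p\to0$ or if the weight law satisfies a mild condition. Erdős–Rényi graphs show that the eigenvalue rate cannot be improved in general, apart from the factor $n^\varepsilon$.

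## I. INTRODUCTION

Spectral community detection on a network with uneven degrees usually begins by normalizing the adjacency matrix $A$ with the observed degrees $d=A1_n$. This makes the entries of the matrix dependent. The analysis therefore proceeds by substituting a more tractable matrix, and its accuracy is limited by that of the substitution.

For the dense degree-corrected stochastic block model (DCSBM) [3], Tiomoko Ali and Couillet [1], [2] studied $L_\alpha\propto D^{-\alpha}BD^{-\alpha}$, where $D$ is the degree matrix and $B$ the modularity matrix. Their main theorem provides a spiked matrix $\tilde L_\alpha$ with $\|L_\alpha-\tilde L_\alpha\|\to0$. From it they derive the detectability threshold and the behavior of the informative eigenvectors.

Operator norm estimates have a natural limit. Degrees of order $np$ have relative fluctuations of order $\sigma=(np)^{-1/2}$, and the norm error is of that order too. Such estimates therefore do not resolve eigenvalues closer than $\sigma$, nor control the associated eigenvectors. This is the situation throughout the bulk, and for an informative eigenvalue as it leaves the bulk.

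Norm comparisons between observed and expected degree normalizations go back at least to [4]. Finer expansions are known for sufficiently strong spikes: see Tang and Priebe [5] for $\alpha=1/2$ and, closest to our work, Fan, Fan, Lv, Yang and Yu [6] for general $\alpha$. Local laws inside the spectrum are known for independent entries [7] and for decaying correlations [8], whereas a degree involves a whole row. Another line of work lowers the threshold by changing the matrix [9]. Here the matrix, and hence the threshold, is that of [1].

Our main result is that, away from an explicit exceptional set, the eigenvalue error is at most $n^\varepsilon\sigma^2$, essentially the *square* of the norm error. It holds under the assumptions of [1], extended to all degrees $np\ge n^\tau$, and requires neither a spectral gap nor a strong signal. For an eigenvalue with gap $\gamma$, the squared eigenvector error is at most of order $n^\varepsilon\sigma^2/\gamma$, against $n^\varepsilon\sigma^2/\gamma^2$ from the Davis–Kahan theorem. We also prove that the eigenvalue rate is attained, up to $n^\varepsilon$.

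The proof measures the degree fluctuations relative to the resolvent, as in relative perturbation theory [10]. The key estimate is a noncommutative Khintchine inequality whose matrix coefficients depend on the summands. It adapts the trace moment method of [11]. The resolvent bounds that it needs borrow the multiscale bootstrap of [12], the isotropic moment argument of [13] and the stability operator of [14].

*Notations:* $\mathcal D(x)$ is the diagonal matrix with diagonal $x$, $\langle x\rangle$ is the average of the entries of $x$, $\circ$ is the entrywise product, and the $e_i$ are the canonical vectors. Eigenvalues $\lambda_k(\cdot)$ are in decreasing order. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$. We write $Y\prec Z$, or $Y=O_\prec(Z)$, if $|Y|\le n^\varepsilon Z$ w.o.p. for every $\varepsilon>0$.

## II. MAIN RESULTS

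### A. Model and assumptions

Node $i$ has a deterministic class $\omega_i\in\{1,\dots,K\}$ and a weight $q_i$. Given the weights, the $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with parameters $P_{ij}$, and $A_{ii}=0$. All expectations are conditional on the weights.

**Assumption 1.** The numbers $K$, $\tau>0$ and $\alpha\in[0,1]$ are fixed. As $n\to\infty$:

1. $n^\tau\le np\le n$ and $p\to\bar p\in[0,1]$. We set $\sigma=(np)^{-1/2}$.
2. $P_{ij}=p\,q_iq_j(1+\sigma M_{\omega_i\omega_j})$, where $M$ is symmetric and bounded, and may depend on $n$.
3. The $q_i$ are i.i.d. with a law $\mu$ compactly supported in $(0,1)$. We set $m_\mu=\int q\,d\mu$ and $q_+=\max\operatorname{supp}\mu$.
4. The class proportions converge to positive limits.

The model of [1] is the case $p=1$. With $B=A-dd^T/(d^T1_n)$ and $\hat q=d/\sqrt{p\,d^T1_n}$, the matrix under study is
$$L_\alpha=\sigma\,\mathcal D(\hat q)^{-\alpha}B\,\mathcal D(\hat q)^{-\alpha}.$$
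It is a scalar multiple of the matrix in [1]. For $p=1$ the scaling is that of [2].

### B. Preliminary results

Let $\theta=\mathbb Ed/\sqrt{p\,\mathbb Ed^T1_n}$ and $F=\mathcal D(\theta)^{-\alpha}$. Define
$$W=\sigma F(A-p\theta\theta^T)F,\qquad a=\frac{F\theta}{\sqrt n},\qquad b=\frac{F^{-1}1_n}{\langle\theta\rangle\sqrt n}.$$
The matrix $W$ has independent entries up to symmetry, and $a^Tb=1$. With $\Pi=I-ba^T$ and $\beta=b^TWb$, the spiked equivalent is
$$\tilde L_\alpha=\Pi^TW\Pi=W+U\Lambda U^T,\qquad U=[a,\ Wb],\qquad \Lambda=\begin{bmatrix}\beta&-1\\-1&0\end{bmatrix}.\tag{1}$$
The community spikes are contained in $\mathbb EW$; see (6) below. Up to scaling, (1) is the equivalent of [1] with some terms of order $\sigma$ retained. In particular, it uses $\theta$ in place of $q$.

To describe the limiting spectrum, let $\mathcal S$ be the integral operator on $L^2(\mu)$ with the strictly positive kernel $(qq')^{1-2\alpha}(1-\bar p\,qq')$.

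**Lemma 1 (Limiting equation).** For each $z$ with $\Im z\ge0$ there is a unique $g=g(\cdot,z)\in L^2(\mu)$ such that
$$1/g=z-\mathcal Sg,\qquad \Im g\le0,\qquad \big\||g|\,\mathcal S\,|g|\big\|\le1.\tag{2}$$
The map $z\mapsto g$ is continuous into $L^1(\mu)$. Hence $\Phi(q,z)=z-(\mathcal Sg)(q,z)$ is jointly continuous.

For $\Im z>0$ this is, up to sign, the system of [1]. The associated density $\bar\rho(E)=-\pi^{-1}\Im\int g(q,E)\,d\mu$ is even, and we call $E_+$ the right end of its support. Set
$$f_k=\int q^{k-2\alpha}g\,d\mu,\qquad h_k=\int q^kg\,d\mu,$$
$$\chi(z)=zh_1^2-f_2\int q^{2\alpha}(zg-1)\,d\mu=m_\mu h_1-\bar pf_2(f_3h_1-f_2h_2).\tag{3}$$
The second form follows by integrating $zg-1=g\,\mathcal Sg$ against $q^{2\alpha}$ and against $q$. The *exceptional set* is the closed deterministic set
$$\mathcal Z=\{E\in\mathbb R:\ \chi(E)=0,\ \text{ or }\ \Phi(q,E)=0\text{ for some }q\in\operatorname{supp}\mu\}.$$
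It does not depend on the class structure. To locate it, we shall sometimes use the condition
$$\int(q-x)^{-2}\mu(dq)=\infty\quad\text{for every }x\in\operatorname{supp}\mu.\tag{R}$$
Finite mixtures of atoms and truncated power laws, which are the examples of [1], satisfy (R).

**Lemma 2 (Exceptional set).**

- (a) If $\bar\rho(E)>0$, then $E\notin\mathcal Z$.
- (b) $\Phi(\cdot,E)$ has no zero on $\operatorname{supp}\mu$ if $E\notin\operatorname{supp}\bar\rho$, or if (R) holds, or if $(\alpha,\bar p)=(\frac12,0)$.
- (c) $\chi$ has no real zero if $\alpha=\frac12$, or if $\mu$ is a point mass, or if $\bar p=0$ and $\alpha\in\{0\}\cup[\frac12,1]$.
- (d) $\chi$ has no real zero with $|E|\ge E_+$ if $\alpha\ge\frac12$ or $\bar p\,q_+^2\le\frac12$.

### C. Eigenstructure of $L_\alpha$

Let $(\lambda_k,u_k)$ and $(\tilde\lambda_k,\tilde u_k)$ be the eigenvalues and orthonormal eigenvectors of $L_\alpha$ and $\tilde L_\alpha$.

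**Theorem 1.** Let Assumption 1 hold and fix $\varepsilon,\delta>0$. With overwhelming probability, $\|L_\alpha-\tilde L_\alpha\|\le n^\varepsilon/\sqrt{np}$ and, for every $k$ such that $\operatorname{dist}(\tilde\lambda_k,\mathcal Z)\ge\delta$,
$$|\lambda_k-\tilde\lambda_k|\le\frac{n^\varepsilon}{np},\tag{4}$$
$$\sum_{l=1}^n|\tilde\lambda_l-\tilde\lambda_k|\,(\tilde u_l^Tu_k)^2\le\frac{n^\varepsilon}{np}.\tag{5}$$
If $\mathcal Z=\emptyset$, these bounds hold for all $1\le k\le n$.

In the setting of [1], the eigenvalue error is thus at most $n^{-1+\varepsilon}$. Since $M$ may depend on $n$, the theorem also applies arbitrarily close to the detectability threshold, provided $E_+\notin\mathcal Z$.

**Corollary 1 (Eigenvectors).** For $k$ as in Theorem 1, let $\gamma_k=\min_{l\ne k}|\tilde\lambda_l-\tilde\lambda_k|$. Then, w.o.p.,
$$\min_\pm\|u_k\pm\tilde u_k\|^2\le\frac{2n^\varepsilon}{np\,\gamma_k}.$$

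This follows from (5), since $\min_\pm\|u_k\pm\tilde u_k\|^2\le2\sum_{l\ne k}(\tilde u_l^Tu_k)^2$.

**Corollary 2 (Normalized Laplacian).** Let Assumption 1 hold, with either $\bar p=0$ or (R). Let $D=\mathcal D(d)$, $\bar D=\mathbb ED$, and let $\Pi_0$ be the orthogonal projector onto $(\bar D^{1/2}1_n)^\perp$. Then
$$\max_{1\le k\le n}\big|\lambda_k(D^{-1/2}BD^{-1/2})-\lambda_k(\Pi_0\bar D^{-1/2}A\bar D^{-1/2}\Pi_0)\big|\prec(np)^{-3/2}.$$

Indeed, for $\alpha=\frac12$ we have $\Pi=\Pi_0$, and $\mathcal Z=\emptyset$ by Lemma 2. The two matrices are $L_{1/2}$ and $\tilde L_{1/2}$ divided by $\sigma\sqrt{p\,d^T1_n}$ and $\sigma\sqrt{p\,\mathbb Ed^T1_n}$, respectively. These factors are of order $\sigma^{-1}$ and have ratio $1+O_\prec(\sigma^2)$.

The next result shows that the norm rate and the eigenvalue rate of Theorem 1 are both sharp, up to $n^\varepsilon$.

**Theorem 2.** Let Assumption 1 hold with $\mu$ a point mass, $M=0$ and $\alpha>0$, so that $\mathcal Z=\emptyset$. For some $c>0$, $\|L_\alpha-\tilde L_\alpha\|\ge c/\sqrt{np}$ with probability tending to one. If moreover $\bar p>0$ or $\alpha\neq\frac12$, then
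$$\lim_{c\downarrow0}\ \liminf_{n\to\infty}\ \mathbb P\Big(\frac1n\sum_{k=1}^n|\lambda_k-\tilde\lambda_k|\ge\frac c{np}\Big)=1.$$

## III. PROOFS

### A. Elementary estimates

By the Dvoretzky–Kiefer–Wolfowitz inequality, w.o.p. the empirical distribution function of the weights in each class is within $n^{-1/2}\log n$ of that of $\mu$. We fix such weights. All estimates are uniform in this choice. Note that $n^{-1/2}\le\sigma$.

Let $\mathbf c$ be the vector of class proportions and $M^\circ=(I-1_K\mathbf c^T)M(I-\mathbf c1_K^T)$. Summing the $P_{ij}$ gives
$$\theta_i=q_i\big(1+\sigma(M\mathbf c)_{\omega_i}-\tfrac\sigma2\mathbf c^TM\mathbf c\big)+O_\prec(\sigma^2).$$
Consequently,
$$\mathbb EW_{ij}=\frac1n\Big[(q_iq_j)^{1-\alpha}M^\circ_{\omega_i\omega_j}+O_\prec(\sigma)\Big]\quad(i\ne j),\qquad W_{ii}=O(\sigma).\tag{6}$$

Call a deterministic vector *class-blind* if $x_i=n^{-1/2}\psi(q_i)$, where the complex function $\psi$ is bounded and Lipschitz on $\operatorname{supp}\mu$, uniformly in $n$. Since $M^\circ\mathbf c=0$, (6) gives
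$$\|(\mathbb EW)x\|\prec\sigma\quad\text{for class-blind }x.\tag{7}$$

Put $X=W-\mathbb EW$, $t_r=(q_i^{r-2\alpha})_{i\le n}$ and $S=n^{-1}(t_1t_1^T-p\,t_2t_2^T)$. Then $c/n\le S_{ij}\le C/n$. For $i\ne j$,
$$|X_{ij}|\le C\sigma,\qquad s_{ij}:=\mathbb EX_{ij}^2=S_{ij}+O(\sigma/n).$$
A symmetric matrix with independent centered entries bounded by $C\sigma$, and with variances at most $C/n$, satisfies $\mathbb P(\|X\|>C')\le ne^{-c/\sigma^2}$ [15]. Hence $\|W\|\le C$ w.o.p.

Let $\xi$ be the $i$th row of $X$. For a deterministic vector $y$ and a deterministic symmetric matrix $H$,
$$\xi^Ty\prec n^{-1/2}\|y\|+\sigma\|y\|_\infty,\tag{8}$$
$$\xi^TH\xi-\sum_js_{ij}H_{jj}\prec\sigma\Big(\frac1n\sum_j|H_{jj}|^2\Big)^{1/2}+\frac{\|H\|_F}n+\frac\sigma{\sqrt n}\max_j\|He_j\|+\sigma^2\max_{j,l}|H_{jl}|.\tag{9}$$
Rosenthal's inequality gives (8) and the diagonal part of (9). For the off-diagonal part, decouple [16] to $\xi^TH\xi'$ and apply (8) with $y=H\xi'$. Then bound $\|y\|_\infty$ by (8), and use Rosenthal's inequality in Hilbert space to get $\|y\|\prec n^{-1/2}\|H\|_F+\sigma\max_j\|He_j\|$.

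We integrate by parts by flipping an edge. Flipping $A_{ij}$ changes $X_{ij}$ by a signed amount $\Delta_{ij}$ of order $\sigma$. A prime denotes the value after the flip. As $X_{ij}$ is centered and takes two values, every function $\Psi$ of the graph satisfies
$$\mathbb E[X_{ij}\Psi]=s_{ij}\,\mathbb E\big[(\Psi'-\Psi)/\Delta_{ij}\big].\tag{10}$$
Let $G(z)=(z-W)^{-1}$, $I_{ij}=[e_i,e_j]$ and $J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. If the entries of $G$ are at most $\kappa\ll\sigma^{-1}$, Woodbury's identity gives
$$G'=G+GI_{ij}\big(\Delta_{ij}J+O(\kappa\sigma^2)\big)I_{ij}^TG.\tag{11}$$

Finally, for fixed $t_0>0$, uniformly in $|x|\le C$ and $0<\eta\le t_0$,
$$\frac1{|x+i\eta|}\asymp\sum_{t\in\{\eta,2\eta,4\eta,\dots\},\ t\le t_0}\frac t{x^2+t^2}.\tag{12}$$

The random quantities whose moments we compute are deterministically bounded by powers of $n$, so $\prec$ bounds may be used inside expectations. The resolvent expressions are also polynomially Lipschitz in $z$, so a net makes the estimates simultaneous in $z$.

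### B. The limiting equation

**Proof of Lemma 1.** *Uniqueness.* Let $g,g'$ satisfy (2). By the Perron–Frobenius theorem there are continuous positive functions $\psi,\psi'$ on $\operatorname{supp}\mu$ with $\mathcal S(|g|^2\psi)\le\psi$ and $\mathcal S(|g'|^2\psi')\le\psi'$.

The continuous function $\zeta=\mathcal S(g-g')=1/g'-1/g$ satisfies $\zeta=\mathcal S(gg'\zeta)$. Suppose that $C_*=\max|\zeta|/\sqrt{\psi\psi'}$ is positive. Then
$$|\zeta|\le\mathcal S(|gg'\zeta|)\le C_*\mathcal S\big(|gg'|\sqrt{\psi\psi'}\big)\le C_*\sqrt{\mathcal S(|g|^2\psi)\,\mathcal S(|g'|^2\psi')}\le C_*\sqrt{\psi\psi'},$$
with equalities at a maximizer. Since the kernel is strictly positive, three facts follow:

- $gg'\zeta$ has constant phase;
- $|\zeta|=C_*\sqrt{\psi\psi'}$ everywhere, so that the equalities hold everywhere;
- $|g|^2\psi=c\,|g'|^2\psi'$ for a constant $c$.

Applying $\mathcal S$ to the last relation gives $\psi=c\psi'$, so $|g|=|g'|$. The first gives $gg'>0$. Thus $g'=\bar g$, and the sign condition in (2) forces $g=g'$. This contradicts $C_*>0$.

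*Existence and continuity.* For $\Im z>0$, the equation $1/g=z-\mathcal Sg$ has a bounded solution with $\Im g<0$, of the form $g(q,z)=\int(z-x)^{-1}\rho_q(dx)$. Here the $\rho_q$ are symmetric probability measures supported in a fixed compact set [14, Thm. 2.1]. Taking imaginary parts gives $|\Im g|/|g|^2\ge\mathcal S|\Im g|$, and the Schur test yields the norm condition in (2).

As the kernel is bounded below, that condition implies $\|g\|_{L^2}\le C$. Let $z_n\to z$. Along a subsequence $(f_1,f_2)$ converges, so $1/g(\cdot,z_n)$ converges uniformly to some $\Phi$. By Fatou's lemma, $1/\Phi$ is in $L^2$ and satisfies the norm condition. By uniform integrability, $g(\cdot,z_n)\to1/\Phi$ in $L^1$. So $1/\Phi$ solves (2) at $z$. Together with uniqueness, this proves existence on the real line and continuity. ∎

We need a discrete version of this argument.

**Lemma 3.** Let $z=z_n$ be bounded, with $\Im z\ge0$. Let $\gamma\in\mathbb C^n$ satisfy $\Im\gamma_i\le0$ and
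$$\max_i|1/\gamma_i-z+(S\gamma)_i|\to0,\qquad\|\mathcal D(|\gamma|)S\mathcal D(|\gamma|)\|\le1+o(1).$$
Then $\max_i|1/\gamma_i-\Phi(q_i,z)|\to0$.

**Proof.** The norm bound gives $\langle|\gamma|^2\rangle\le C$. Take any subsequence along which $z$ and $\langle t_r\circ\gamma\rangle$, $r=1,2$, converge. Then $1/\gamma_i=\Phi_*(q_i)+o(1)$ for a continuous function $\Phi_*$.

Indices with $|\Phi_*(q_i)|\le\epsilon$ contribute at most $C\epsilon+o(1)$ to $\langle|\gamma|\rangle$. Remove them with a continuous cutoff, use the weak convergence of the empirical weight law to $\mu$, and let $\epsilon\downarrow0$. This shows that $1/\Phi_*$ satisfies (2); it lies in $L^2$ because $\int(|\Phi_*|+\epsilon)^{-2}d\mu\le C$. Uniqueness identifies $\Phi_*$. ∎

**Proof of Lemma 2.** (a) Here $\Im\Phi=\mathcal S|\Im g|>0$, so $\Phi\ne0$ and $\Im g<0$ everywhere. If $E=0$, then $\chi=f_2\int q^{2\alpha}d\mu\ne0$. Otherwise, $-E\chi(E)$ is the determinant of
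$$N=\int yy^Tg\,d\mu-\mathcal D\Big(0,\ E\int q^{2\alpha}d\mu\Big),\qquad y=(q^{1-\alpha},Eq^\alpha)^T.$$
If $Nx=0$, then $\Im(x^*Nx)=0$ forces $y^Tx=0$ almost everywhere. The equation $Nx=0$ then gives $x_2=0$, and so $x=0$.

(b) We have $|\Phi(q,E)|\ge\operatorname{dist}(E,\operatorname{supp}\bar\rho)$ for almost every $q$, hence on all of $\operatorname{supp}\mu$. Under (R), a Lipschitz function whose reciprocal is in $L^2(\mu)$ cannot vanish on $\operatorname{supp}\mu$. In the third case $\Phi$ does not depend on $q$, so it is nonzero.

(c) In all three cases (3) reduces to $\chi=m_\mu h_1$, which is nonzero for a point mass.

If $\alpha=\frac12$, then $h_1=f_2$. If this vanished, $g=1/(E-f_1)$ would be constant in $q$, giving $h_1\ne0$. If $\bar p=0$, the same reasoning gives $f_1\ne0$, and $h_1=f_1$ when $\alpha=0$.

Now let $\bar p=0$ and $\alpha>\frac12$. By (a) we may take $g$ real. We have $f_1g=1/(E/f_1-q^{1-2\alpha})$ and $\int q^{1-2\alpha}f_1g\,d\mu=f_1^2>0$. Hence $f_1g$ has the sign of $q-q_*$ for some $q_*>0$. It follows that $f_1h_1\ge q_*^{2\alpha}f_1^2>0$.

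(d) By symmetry take $E\ge E_+$, where $g>0$. If $\alpha\ge\frac12$, Chebyshev's association inequality for the measure $qg\,d\mu$ gives $f_3h_1\le f_2h_2$, so $\chi>0$.

For the other case, test the norm condition in (2) on the function $q$. This gives $f_2^2-\bar pf_3^2\le q_+m_\mu$. Since $f_3\le q_+f_2$,
$$\bar pf_2f_3\le\frac{\bar pq_+^2}{1-\bar pq_+^2}\,m_\mu\le m_\mu.$$
Hence $\chi\ge\bar pf_2^2h_2>0$ if $\bar p>0$, and $\chi=m_\mu h_1>0$ if $\bar p=0$. ∎

### C. Resolvent bounds down to the scale $n^\varepsilon/(np)$

Fix $\varepsilon\in(0,\tau)$ and a compact set $\mathcal I\subset\mathbb R\setminus\mathcal Z$. In this subsection and the next,
$$z=E+i\eta,\qquad E\in\mathcal I,\qquad n^\varepsilon\sigma^2\le\eta\le1,\qquad Q=|z-W|^{-1},\qquad\phi=\sigma/\sqrt\eta.$$
Thus $\sigma\le\phi\le n^{-\varepsilon/2}$ and $1/(n\eta)\le\phi^2$. By compactness and $\Im\Phi\ge\eta$, we have $|\Phi(q,z)|\ge c$ on $\operatorname{supp}\mu$.

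**Proposition 1.** For class-blind $x,y$, w.o.p. and uniformly in $z$ and $i$,
$$G_{ii}=g(q_i,z)+o(1),\qquad x^TGy=\sum_ix_iy_i\,g(q_i,z)+o(1).\tag{13}$$
Moreover, $Q_{ii}\prec1$ and $x^*Qx\prec1$.

**Proof.** We prove the statement simultaneously for all principal minors of $W$ with a bounded number of deleted indices. These inherit the estimates of Section III-A.

Let $\kappa=n^{\varepsilon'}$, with $\varepsilon'$ a sufficiently small multiple of $\varepsilon$. The bounds on $Q$ are trivial at $\eta=1$. Suppose that they hold for $\eta\ge\eta_1$. Since $Q(E+i\eta/\kappa)\le\kappa Q(E+i\eta)$, for $\eta\ge\eta_1/\kappa$ we have
$$x^*Qx\prec\kappa,\qquad x^TGy\prec\kappa,\qquad\|Gx\|^2\prec\kappa/\eta,\tag{14}$$
whenever each of $x,y$ is canonical, class-blind, or of norm $O_\prec(\sigma)$. We deduce (13) in this larger range. Then (12) restores the bounds on $Q$, and a bounded number of iterations finishes the proof.

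*Step 1: diagonal entries.* Write the $i$th row of $W$, without its diagonal entry, as $r+\xi$, where $r$ is the mean. Then $\|r\|\le Cn^{-1/2}$. If $G^{(i)}$ is the resolvent of the minor,
$$1/G_{ii}=z-W_{ii}-(r+\xi)^TG^{(i)}(r+\xi).\tag{15}$$
With the convention $G^{(i)}_{ii}=0$, we also have
$$\sum_j|G_{jj}-G^{(i)}_{jj}|=\sum_j|G_{ij}|^2/|G_{ii}|\le1/\eta.\tag{16}$$
Set $\gamma_i=G_{ii}$. By (8), (9), (16), and (14) for the minor,
$$1/\gamma_i=z-(S\gamma)_i+O_\prec(\kappa\phi).$$

Let $\rho=\langle|\Im\gamma|\rangle$. Since $\|W\|\le C$, we have $\rho\ge c\eta$, and so $\sigma^2\le C\phi^2\rho$.

Suppose first that $n\eta\rho\ge\kappa^2$. The matrix $H=-\Im G^{(i)}\ge0$ satisfies
$$\operatorname{Tr}H\le2n\rho,\qquad\|H\|\le1/\eta,\qquad H_{jj}\prec\kappa.$$
The right side of (9) is therefore $O_\prec((\kappa\phi+\kappa^{-1})\rho)$. Also $r^THr\le C\rho/\kappa^2$, so the cross term is $o(\rho)$ by Cauchy–Schwarz. Since $(S|\Im\gamma|)_i\asymp\rho$, the imaginary part of (15) gives
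$$|\Im\gamma_i|/|\gamma_i|^2=\eta+(1+o(1))(S|\Im\gamma|)_i.$$
The Schur test now verifies the norm hypothesis of Lemma 3. Hence $G_{ii}=g(q_i,z)+o(1)$, and then $|\Im G_{ii}|\le C\rho$.

If $n\eta\rho<\kappa^2$, increase $\eta$ to the value $\eta_0$ at which equality holds. Then $\eta_0\le C\kappa n^{-1/2}$, and the previous case applies at $\eta_0$. The function $t|\Im G_{ii}(E+it)|$ is increasing, so it is at most $C\kappa^2/n$ for $t\le\eta_0$. As $|\partial_tG_{ii}|\le|\Im G_{ii}|/t$,
$$|G_{ii}(E+i\eta)-G_{ii}(E+i\eta_0)|\le C\kappa^2/(n\eta)=o(1).$$
Continuity of $\Phi$ completes the proof of the first part of (13).

*Step 2: class-blind vectors.* Put $u=Gy$ and $\Sigma=\mathcal D(S\gamma)$, so that
$$\Sigma=\mathcal D(\hat f_1t_1-p\hat f_2t_2),\qquad\hat f_r=n^{-1}\operatorname{Tr}\mathcal D(t_r)G.$$
Consider
$$\mathcal E=x^T(X-\Sigma)u=\tilde x^TGy-x^Ty,\qquad\tilde x=(z-\Sigma-\mathbb EW)x.$$
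By (7), $\mathcal E$ is a quadratic polynomial in $\hat f_1,\hat f_2$ and in finitely many resolvent entries covered by (14).

Let $\partial_Z$ be the derivative determined by $\partial_ZG=GZG$. Write $\partial_{ij}$ when $Z=e_ie_j^T+e_je_i^T$. By (11), with an absolute constant $C$,
$$\mathcal E'=\mathcal E+\Delta_{ij}\partial_{ij}\mathcal E+O_\prec(\kappa^C\sigma^2),\qquad\partial_{ij}\mathcal E\prec\kappa^C,$$
$$u_j'=u_j+\Delta_{ij}(G_{jj}u_i+G_{ij}u_j)+O_\prec\big(\kappa^C\sigma^2(|u_i|+|u_j|)\big).$$

Fix $\ell\ge2$. Let $\Psi=\mathcal E^{\ell-1}\bar{\mathcal E}^\ell$ and $\zeta=\kappa^{C'}\phi$, with $C'$ a large absolute constant. Apply (10) to each term of $\sum_{i\ne j}\mathbb E[X_{ij}x_iu_j\Psi]$. The second-order terms carry an extra factor $\sigma$, and
$$\frac\sigma n\sum_{i,j}|x_i|(|u_i|+|u_j|)\le2\sigma\|x\|\|u\|\prec\kappa\phi.$$
The same bound lets us replace $s_{ij}$ by $S_{ij}$ and include the terms $i=j$. The term containing $G_{jj}u_i$ then cancels $x^T\Sigma u$. We obtain
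$$\mathbb E|\mathcal E|^{2\ell}=\mathbb E\sum_{i,j}S_{ij}x_iu_j\big(G_{ij}\Psi+\partial_{ij}\Psi\big)+O_\prec\Big(\zeta\sum_{k=1}^3\mathbb E(|\mathcal E|+\zeta)^{2\ell-k}\Big).\tag{17}$$

Because $S$ has the stated rank-two form,
$$\Big|\sum_{i,j}S_{ij}x_iu_jG_{ij}\Big|\le\frac Cn\sum_r\|G(t_r\circ x)\|\,\|u\|\prec\frac\kappa{n\eta}.$$
Likewise, $\sum_{i,j}S_{ij}x_iu_j\partial_{ij}\mathcal E=\partial_Z\mathcal E$, where $Z$ is a bounded linear combination of the matrices $n^{-1}(t_r\circ x)(t_r\circ u)^T$ and their transposes. By (14),
$$\tilde x^TGZu\prec\frac{\kappa^3}{n\eta},\qquad\partial_Z\hat f_r\prec\frac\kappa{(n\eta)^2},\qquad(t_r\circ x)^Tu\prec\kappa.$$
So $\partial_Z\mathcal E\prec\zeta$. The derivative of $\bar{\mathcal E}$ is handled in the same way, with $\bar Z$ in place of $Z$.

The first term of (17) is thus absorbed by the second. Young's and Markov's inequalities give $\mathcal E\prec\zeta^{1/3}$, which is at most a negative power of $n$ for small $\varepsilon'$. Since $x^T(\mathbb EW)u\prec\kappa\phi$,
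$$x^T(z-\Sigma)Gy=x^Ty+O_\prec(\zeta^{1/3}).\tag{18}$$

By Step 1, $(\hat f_1,\hat f_2)$ lies w.o.p. in a small fixed neighborhood of $(f_1,f_2)$. For deterministic values of these two parameters in that neighborhood, $(z-\Sigma)^{-1}x$ is class-blind. A polynomial net over them therefore allows us to replace $x$ by $(z-\Sigma)^{-1}x$ in (18). This gives the second part of (13). ∎

### D. The degree fluctuations are small relative to the resolvent

Let $v_i=d_i/\mathbb Ed_i-1$ and $V=\mathcal D(v)$. Then
$$v_i=\sum_{j\ne i}c_{ij}X_{ij},\qquad c_{ij}=\sigma\,\theta_i^{\alpha-1}\theta_j^\alpha/\langle\theta\rangle.$$
Bernstein's inequality gives $\|V\|\prec\sigma$, and hence $\|Q^{1/2}VQ^{1/2}\|\prec\sigma/\eta$. The next estimate gains a factor $\sqrt\eta$, although $V$ and $Q$ are functions of the same edges.

**Proposition 2.** Uniformly in $z$, $\|Q^{1/2}VQ^{1/2}\|\prec\sigma/\sqrt\eta=\phi$.

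**Proof.** Let $R=-\sum_t\Im G(E+it)$, summed over $t=\eta,2\eta,\ldots\le1$. This positive matrix is a linear combination of $O(\log n)$ resolvents. By (12), $R\asymp Q$ w.o.p., and each of these resolvents equals $R^{1/2}OR^{1/2}$ with $\|O\|\le C$. It suffices to bound $Y=R^{1/2}VR^{1/2}$.

*A summation inequality.* For a matrix $H$, put $[H]_{ij}=\|I_{ij}^TR^{1/2}HR^{1/2}I_{ij}\|$. For fixed $r\ge1$, simultaneously for all $H$,
$$[H]_{ij}\prec\|H\|,\qquad\frac1n\sum_{i,j}[H]_{ij}^r\prec\frac1\eta\operatorname{Tr}|H|^r.\tag{19}$$
To see this, take a singular value decomposition $H=\sum_l\varsigma_lx_ly_l^*$. Then
$$[H]_{ij}\le\sum_l\varsigma_l\,\pi_{ij,l},\qquad\pi_{ij,l}=\|I_{ij}^TR^{1/2}x_l\|^2+\|I_{ij}^TR^{1/2}y_l\|^2.$$
Proposition 1 gives $\sum_l\pi_{ij,l}=2(R_{ii}+R_{jj})\prec1$. Also $\sum_{i,j}\pi_{ij,l}\le4n\|R\|\le Cn/\eta$. Jensen's inequality gives (19).

Now take a bounded number of matrices $H_l=O_lY^{k_l}O_l'$, with $O_l,O_l'$ bounded, and let $k=\sum_lk_l$. Hölder's inequality with exponents $k/k_l$ gives
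$$\frac1n\sum_{i,j}\prod_l[H_l]_{ij}\prec\frac1\eta\operatorname{Tr}|Y|^k.\tag{20}$$
Factors with $k_l=0$ are handled by the first bound in (19), and $\operatorname{Tr}|Y|^0=n$.

*Trace moments.* Fix $\ell$ and put $\Psi_i=e_i^TR(VR)^{2\ell-1}e_i$. By (10),
$$\mathbb E\operatorname{Tr}Y^{2\ell}=\sum_{i\ne j}c_{ij}s_{ij}\,\mathbb E\frac{\Psi_i'-\Psi_i}{\Delta_{ij}},\qquad c_{ij}s_{ij}=O(\sigma/n).\tag{21}$$
The flip changes each resolvent according to (11), and changes $V$ by $I_{ij}O(\sigma^2)I_{ij}^T$. Expanding the product writes $\Psi_i'-\Psi_i$ as a sum of polylogarithmically many terms, each with at least one such insertion. Call a term *linear* if its only insertion is a single $\Delta_{ij}J$.

Consider a term that is not linear and has $m$ insertions in place of factors $V$. It retains $k=2\ell-1-m$ factors $V$. After division by $\Delta_{ij}$, its coefficient is $O_\prec(\sigma^{\max(1,2m-1)})$. Cutting it at the insertions bounds it by this coefficient times a product as in (20). Its contribution to the sum in (21) is therefore
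$$\prec\sigma^{1+\max(1,2m-1)}\,\eta^{-1}\operatorname{Tr}|Y|^k\le\phi^{2\ell-k}\operatorname{Tr}|Y|^k.$$

In the linear terms we sum over $j$ before taking absolute values. The formulas for $c_{ij}$ and $S$ give
$$c_{ij}s_{ij}=\frac\sigma{\sqrt n}\sum_{r=1}^2\vartheta_{ir}\,x^{(r)}_j+O(\sigma^2/n),$$
with bounded $\vartheta_{ir}$ and class-blind $x^{(r)}$. By (20), the remainder contributes $O_\prec(\phi^2\operatorname{Tr}|Y|^{2\ell-1})$. Adding the terms $j=i$ costs $O_\prec(\sigma\|Y\|^{2\ell-1})$. What is left is bounded by expressions
$$\frac{C\sigma}{\sqrt n}\sum_i\big|e_i^TR^{1/2}H_1R^{1/2}e_i\big|\,\big|x^{(r)T}R^{1/2}H_2R^{1/2}e_i\big|,\qquad k_1+k_2=2\ell-1.$$
By Proposition 1 and Cauchy–Schwarz in $i$, each of these is
$$\prec\sigma\,\|Y\|^{2\ell-1}\,\|R^{1/2}x^{(r)}\|\,\|R\|^{1/2}\prec\phi\operatorname{Tr}|Y|^{2\ell-1}.$$

Altogether,
$$\mathbb E\operatorname{Tr}Y^{2\ell}\prec\sum_{k=0}^{2\ell-1}\phi^{2\ell-k}\,\mathbb E\operatorname{Tr}|Y|^k.$$
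Young's inequality gives $\mathbb E\operatorname{Tr}Y^{2\ell}\prec n\phi^{2\ell}$. As $\ell$ is arbitrary, $\|Y\|\prec\phi$. ∎

### E. Proof of Theorem 1

We drop the subscript $\alpha$ and assume, as we may, that $\varepsilon<\tau$.

*Step 1: reduction to an additive perturbation.* Let $\mathcal A=\sigma FAF=W+\sigma^{-1}aa^T$. Then
$$L^0:=\sigma FBF=\mathcal A-\frac{\mathcal Abb^T\mathcal A}{b^T\mathcal Ab}.$$
Since $L^0b=0$ and $\Pi^Ta=0$,
$$L^0=\Pi^TL^0\Pi=\tilde L-\frac{ww^T}{\sigma^{-1}+\beta},\qquad w=\Pi^TWb=Wb-\beta a.\tag{22}$$

Next, $L=TL^0T$, where
$$T=(1+\bar v)^{\alpha/2}(I+V)^{-\alpha},\qquad\bar v=\frac{d^T1_n}{\mathbb Ed^T1_n}-1.$$
Bernstein's inequality gives $\bar v\prec\sigma/\sqrt n\le\sigma^2$. Thus $T^{-2}=I+2\alpha V+O_\prec(\sigma^2)$ in norm. This proves $\|L-\tilde L\|\prec\sigma$. It also gives, for bounded $E$,
$$T^{-1}(L-E)T^{-1}=\tilde L-E+\Xi,\qquad\Xi=-2\alpha EV-\frac{ww^T}{\sigma^{-1}+\beta}+O_\prec(\sigma^2).\tag{23}$$

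*Step 2: passing from $W$ to $\tilde L$.* Take
$$\mathcal I=\{|E|\le C_0:\operatorname{dist}(E,\mathcal Z)\ge\delta/2\},$$
with $C_0>\|\tilde L\|+1$ w.o.p. For $E\in\mathcal I$, set $\eta=n^\varepsilon\sigma^2$, $z=E+i\eta$ and $\tilde Q=|z-\tilde L|^{-1}$. Choose a constant $t_0\in(0,1]$ such that $|\chi|\ge c$ on $\mathcal I+i[0,t_0]$.

For $z'=E+it$ with $\eta\le t\le t_0$, write $G=G(z')$. Woodbury's identity gives
$$\tilde G:=(z'-\tilde L)^{-1}=G-GUN^{-1}U^TG,\qquad N=U^TGU-\Lambda^{-1}.$$
Using $GWb=z'Gb-b$, we find
$$N=\begin{bmatrix}a^TGa&z'a^TGb\\z'a^TGb&z'(z'b^TGb-\|b\|^2)\end{bmatrix}.$$

The vectors $a,b$ are within $O(\sigma)$ in norm of class-blind vectors. This changes the resolvent entries by $O_\prec(\phi)$, so Proposition 1 applies to them and gives
$$\det N=-z'\big(\chi(z')/m_\mu^2+o(1)\big).$$
Therefore $\|N^{-1}\|\le C/|z|$ and $|(N^{-1})_{11}|\le C$.

We have $|G(z')|\le Q$. Also $\|Q^{1/2}U\|\prec1$, because $Q$ commutes with $W$. Hence $\|Q^{-1/2}\tilde GQ^{-1/2}\|\prec1/|z|$. Summing imaginary parts over dyadic $t$ as in (12), we get
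$$\|Q^{-1/2}\tilde QQ^{-1/2}\|\prec1/|z|.$$
Since $|E|\le|z|$, Proposition 2 yields $|E|\,\|\tilde Q^{1/2}V\tilde Q^{1/2}\|\prec\phi$.

For the rank-one term in (23), use
$$U^T\tilde GU=-\Lambda^{-1}-\Lambda^{-1}N^{-1}\Lambda^{-1},\qquad w=U(-\beta,1)^T.$$
These give $w^T\tilde Gw=-\beta-(N^{-1})_{11}=O(1)$. By (12), $w^T\tilde Qw\prec1$.

The three terms of $\Xi$ thus contribute $O_\prec(\phi)$, $O_\prec(\sigma)$ and $O_\prec(\phi^2)$. Since $\phi=n^{-\varepsilon/2}$, w.o.p.
$$\|\tilde Q^{1/2}\,\Xi\,\tilde Q^{1/2}\|\le\tfrac12\qquad\text{for all }E\in\mathcal I.\tag{24}$$

*Step 3: eigenvalues.* By (23) and (24),
$$\tilde L-E-\tfrac12|z-\tilde L|\ \le\ T^{-1}(L-E)T^{-1}\ \le\ \tilde L-E+\tfrac12|z-\tilde L|.$$
The outer matrices are functions of $\tilde L$. Counting positive eigenvalues, with Sylvester's law of inertia, gives
$$\#\{l:\tilde\lambda_l>E+\eta\}\le\#\{l:\lambda_l>E\}\le\#\{l:\tilde\lambda_l>E-\eta\}.$$
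Taking $E=\tilde\lambda_k\pm2\eta$ shows that $|\lambda_k-\tilde\lambda_k|\le2\eta$.

*Step 4: eigenvectors.* Take $E=\lambda_k$, which lies in $\mathcal I$, and $y=Tu_k$. By (23), $(z-\tilde L)y=i\eta y+\Xi y$. Hence
$$\|\tilde Q^{-1/2}y\|=\|\tilde Q^{1/2}(z-\tilde L)y\|\le\sqrt\eta\,\|y\|+\tfrac12\|\tilde Q^{-1/2}y\|.$$
Since $\|y-u_k\|\prec\sigma$ and $\|\tilde Q^{-1}\|\le C$, we get $u_k^T|z-\tilde L|u_k\le C\eta$. With Step 3, this bounds the left side of (5) by $C\eta$. Running the argument with $\varepsilon/2$ absorbs the constants. ∎

### F. Proof of Theorem 2

Let $P$ be the common edge probability and $\bar P<1$ its limit. Put $\bar d=(n-1)P\asymp\sigma^{-2}$. Now $\bar v=\langle v\rangle$, and $L^0$ is $\sigma B$ times a scalar of order one. A variance computation and the central limit theorem give
$$\bar d\langle v^2\rangle\to1-\bar P\ \text{ in probability},\qquad\bar d\,\bar v\Rightarrow Z\sim\mathcal N\big(0,2\bar P(1-\bar P)\big).$$
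With $P'=\bar d/(n(1+\bar v))=P(1+O_\prec(\sigma^2))$,
$$B_{ij}^2=A_{ij}-2P'A_{ij}(1+v_i)(1+v_j)+P'^2(1+v_i)^2(1+v_j)^2.\tag{25}$$

Call a random vector $y$ *small* if $\|y\|_\infty\prec\sigma$ and $\langle y\rangle\prec\sigma^2$. The vector $v$ is small, and entrywise multiplication by $1+v$ preserves smallness. Since $\|A-\mathbb EA\|\prec\sigma^{-1}$, two small vectors satisfy $y^TAy'\prec n\sigma$. For small $y$, (25) therefore gives
$$\begin{aligned}y^T(B\circ B)y&\prec n\sigma,\\ y^T(B\circ B)1_n&=n\bar d\big[(1-P)\langle y\rangle+(1-2P)\langle y\circ v\rangle\big]+O_\prec(n\sigma),\\ \operatorname{Tr}B^2&=n\bar d(1-P)(1+O_\prec(\sigma)).\end{aligned}$$

Apply these to
$$y_i=(1+v_i)^{-2\alpha}-1=-2\alpha v_i+\alpha(2\alpha+1)v_i^2+O_\prec(\sigma^3).$$
Since $\operatorname{Tr}(TBT)^2=(1+\bar v)^{2\alpha}(1_n+y)^T(B\circ B)(1_n+y)$, we obtain
$$\frac{\operatorname{Tr}(TBT)^2-\operatorname{Tr}B^2}n\ \Rightarrow\ 2\alpha(1-\bar P)\big[2\alpha-1+(3-2\alpha)\bar P-Z\big].$$
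The limit is almost surely nonzero if $\bar P>0$ or $\alpha\ne\frac12$. By (22), $\operatorname{Tr}(L^0)^2-\operatorname{Tr}\tilde L^2=O(\sigma)=o(n\sigma^2)$ w.o.p. The eigenvalue claim now follows from
$$|\operatorname{Tr}L^2-\operatorname{Tr}\tilde L^2|\le C\sum_k|\lambda_k-\tilde\lambda_k|.$$

For the norm claim, note that $L-L^0=-\alpha(VL^0+L^0V)+O_\prec(\sigma^2)$. W.o.p., $\sum_jB_{ij}^2\ge c\bar d$ for all $i$. So, with probability tending to one,
$$\|VB+BV\|_F^2=2\sum_{i,j}v_i^2B_{ij}^2+2v^T(B\circ B)v\ge cn.$$
As $\|L^0-\tilde L\|_F=O(\sigma)$, we conclude that $\|L-\tilde L\|\ge n^{-1/2}\|L-\tilde L\|_F\ge c\sigma$. ∎

## IV. CONCLUSION

Under Assumption 1 and away from $\mathcal Z$, replacing the regularized modularity matrix by its spiked equivalent moves each eigenvalue by at most $n^\varepsilon/(np)$. It also preserves each eigenvector whose gap is much larger than that quantity. The spiked model can thus be used at scales that operator norm estimates do not resolve.

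Three cases remain open. Near $\mathcal Z$ we prove only the rate $n^\varepsilon/\sqrt{np}$ given by the norm bound. The lower bound on the eigenvalue error does not cover $\alpha=\frac12$ with $p\to0$. Finally, degrees that grow more slowly than every power of $n$ are not treated.
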